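# Descent on the Duality Gap with Small Linear Programs: how many constraints are needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large the linear programs must be in descent methods on the duality gap of $n\times n$ zero-sum games. Fasoulakis, Markakis, Roussakis and Santorinaios find each direction by solving a program with one constraint per approximate best response. Their fastest variant keeps only $k$ constraints and has no guarantee. We show that when the constraints are pure strategies there is a sharp threshold: bringing a player within $\delta$ of the value requires $k\approx \ln n/(2\delta^2)$, however the constraints and step sizes are chosen, and this many suffice.

Our main result is that the threshold disappears when the constraints are suitable averages of pure strategies. For every $k$, we reach accuracy $\delta$ after
$$O\left(\frac{\ln n}{\delta\,\ln\big(1+\delta\max\{1,\,k/\ln n\}\big)}\right)$$
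iterations. For $\ln n\le k\le \ln n/\delta$, this is smaller by a factor $k/\ln n$ than the optimal bound for Dantzig–Wolfe methods, which use one constraint. The bound is tight for solvers that only need to return a direction as good as the value of the game. For exact solvers and $k\le\ln n/\delta$, it is tight up to a factor $\ln(\ln n/\delta)$.

## 1 Introduction

This paper is about computing approximate Nash equilibria of two-player zero-sum games through a sequence of small linear programs. One large program solves such a game exactly, so the approach is only of interest if the programs are small and there are few of them.

Fasoulakis et al. [2025] proposed a method of this kind, based on the convexity of the duality gap. The column player collects the $\rho$-best responses to her current strategy, solves the game restricted to these rows, and moves towards the solution. The row player does the same. The method needs $O(\frac1\rho\log\frac1\delta)$ iterations, but the number of $\rho$-best responses can be as large as $n$. For their experiments, the authors therefore introduce a *Fixed Support Variant*, which keeps the $k$ best responses. It is the fastest of their variants. They tune $k=100$ empirically, report occasional stalling when more accuracy is requested, and suggest trying $k=\log n$.

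This leads to a question that does not depend on any particular selection rule. *If every direction comes from a program with $k$ constraints, what accuracy can be reached, and after how many iterations?*

### 1.1 Our Contributions

The answer depends on whether each constraint is a single row of the payoff matrix or may be a convex combination of rows. The table gives the optimal number of iterations up to constant factors. Here $\Lambda=\ln n$, and $c,C>0$ are absolute constants.

| Number of constraints | Pure rows | Mixed rows |
|---|---|---|
| $k\le\Lambda$ | impossible | $\Lambda/\delta^2$ |
| $\Lambda\le k\le\Lambda/\delta$ | impossible | $\Lambda^2/(k\delta^2)$ |
| $\Lambda/\delta\le k\le c\Lambda/\delta^2$ | impossible | $\Lambda/(\delta\ln(1+k\delta/\Lambda))$ |
| $k\ge C\Lambda/\delta^2$ | $\Lambda/(\delta\ln(k/\Lambda))$ | $\Lambda/(\delta\ln(k/\Lambda))$ |

Section 3 contains the algorithms. The main one uses averages of $1,2,4,\dots$ randomly sampled rows as its constraints. We prove that these constraints control a whole exponential moment of the payoffs against the new direction.

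Section 4 contains the lower bounds, for $k\le n^{1/5}$ and $n^{-1/20}\le\delta\le c$. They hold even for methods that know the game in advance.

- For pure rows, they hold for every exact solver. They locate the threshold at $k=(1+o(1))\Lambda/(2\delta^2)$ when $\delta\to0$ and $\delta=n^{-o(1)}$. With $k=\lfloor\ln n\rfloor$, the duality gap can stay above $1/2-o(1)$ forever.
- For mixed rows, the matching bound concerns solvers that may return any direction as good as the value, which is all that our algorithms require. For exact solvers that return a vertex, we prove it for $k\le\Lambda/\delta$, with a loss of a factor $\ln(\Lambda/\delta)$.

Our results count iterations and constraints. The constants are large, and we do not claim a better running time than first-order methods.

### 1.2 Related Work

The closest work is that of Fasoulakis et al. [2025], which adapts the descent phase of Tsaknakis and Spirakis [2008]. Markakis and Santorinaios [2026] study line search on the duality gap along best-response directions, with an instance-dependent rate. These papers do not relate the number of constraints to the accuracy.

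The case of one mixed row is classical. Multiplicative weights against a best response needs $O(\Lambda/\delta^2)$ iterations [Freund and Schapire, 1999]; see also Plotkin et al. [1995] and Arora et al. [2012]. Klein and Young [2015] show that this is optimal for Dantzig–Wolfe methods, by bounding the support of near-optimal strategies. A basic solution of a program with $k$ constraints has support at most $k$, so their argument gives $\Omega(\Lambda/(k\delta^2))$. Theorem 15 builds on it and gains a factor of up to $\Lambda/\ln(\Lambda/\delta)$. Aggregating constraints is also an established technique [Ermoliev et al., 1997; Kothari et al., 2026], but we know of no earlier worst-case speedup in terms of the number of aggregates.

For pure rows, the pattern of sampling constraints, solving and reweighting is due to Clarkson [1995], whose sample size depends on the dimension. Standard uniform convergence shows that $O(\Lambda/\delta^2)$ rows and $O(\Lambda/\delta^2)$ iterations suffice, much as in stochastic Frank–Wolfe methods [Hazan and Luo, 2016]. Our contributions here are the threshold and the optimal number of iterations.

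We borrow several other ideas. Multiplicative weights is known to benefit from low variance [Cesa-Bianchi et al., 2007]. Our sampling arguments follow the margin bounds of Schapire et al. [1998] and Koltchinskii and Panchenko [2002]. The random matrix in Theorem 13 resembles that of Anbalagan et al. [2013].

Finally, games can be solved with $O(\Lambda/\delta)$ matrix-vector products [Nemirovski, 2004], and even with $\tilde O(\delta^{-2/3})$ [Karmarkar et al., 2026]. These methods do not build their output from solutions of restricted games, so they lie outside our model.

## 2 Preliminaries

Let $R\in[0,1]^{n\times n}$ be the payoff matrix of the row player, $v$ the value of the game, and $\Delta$ the simplex in $\mathbb R^n$, with vertices $e_i$. Throughout, $n\ge3$, $1\le k\le n$ and $\delta\in(0,1]$. We write $a_+=\max\{a,0\}$ and
$$\Lambda=\ln n,\qquad \kappa=\max\{1,k/\Lambda\},\qquad T^*=\frac{\Lambda}{\delta\ln(1+\delta\kappa)}.$$

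The *error* of a column strategy is $\operatorname{err}(y)=\max_i e_i^\top Ry-v$, and that of a row strategy is $v-\min_jx^\top Re_j$. Both are nonnegative, and their sum is the duality gap $V(x,y)$. A profile with $V(x,y)\le\delta$ is a $\delta$-Nash equilibrium.

The direction-finding program of Fasoulakis et al. [2025, Appendix B] splits into one program per player, so we treat only the column player. For $z_1,\dots,z_k\in\Delta$, her program is
$$\text{minimize }\gamma\quad\text{subject to}\quad z_j^\top Ry'\le\gamma\ \ (j=1,\dots,k),\qquad y'\in\Delta. \tag{1}$$
Its optimum is at most $v$.

**Definition 1 (Solvers).** A solver for (1) is *admissible* if its output satisfies $z_j^\top Ry'\le v$ for all $j$. It is *exact* if $y'$ is optimal. It is *extreme* if, in addition, $Ry'$ is a vertex of the polytope $\{Ry: y\text{ is optimal}\}$.

Every exact solver is admissible.

**Definition 2 ($k$-constraint method).** Such a method starts at $e_1$. In each iteration it submits at most $k$ strategies $z_j$ to the solver and receives a direction. It then moves to any convex combination of $e_1$ and the directions received so far. It is *pure* if every $z_j$ is a pure strategy.

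The Fixed Support Variant started at $e_1$ is a pure method, under any step-size rule.

### 2.1 Warmup: Choosing the Rows

We first note that taking the $k$ best responses can fail even for very large $k$.

**Observation 3.** *Let $k\le n/2$ and $0<\theta<1/2$. With an exact solver and ties between rows broken by index, the Fixed Support Variant can keep an error of at least $1/2-\theta$ forever.*

*Proof.* Take $\lfloor n/2\rfloor$ copies of the row $(0,1,\theta,\dots,\theta)$, followed by $\lceil n/2\rceil$ copies of $(1,0,\theta,\dots,\theta)$. The value is $\theta$. The selected rows are always identical, so every direction is $e_1$ or $e_2$. ∎

We will instead sample rows from exponential weights. For $\lambda>0$, define
$$\psi(x,y')=\ln\sum_i x_i\exp\big(\lambda(e_i^\top Ry'-v)\big).$$
The next lemma is the usual potential argument.

**Lemma 4.** *Let $y'_1,\dots,y'_T\in\Delta$ have average $y$, and let $x^t_i\propto\exp(\lambda\sum_{\tau<t}e_i^\top Ry'_\tau)$. Then*
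$$\operatorname{err}(y)\le\frac{\Lambda}{\lambda T}+\frac1{\lambda T}\sum_{t=1}^T\psi(x^t,y'_t).$$

*Proof.* Let $\Phi_t=\sum_i\exp(\lambda\sum_{\tau\le t}(e_i^\top Ry'_\tau-v))$. Then $\Phi_0=n$, $\ln(\Phi_t/\Phi_{t-1})=\psi(x^t,y'_t)$, and $\ln\Phi_T\ge\lambda T\operatorname{err}(y)$. ∎

We also use Bennett's bound. If $U$ takes values in an interval of length $1$ and $\mathbb EU\le0$, then
$$\ln\mathbb Ee^{\lambda U}\le\varphi(\lambda)\operatorname{Var}U,\qquad\text{where }\varphi(\lambda)=e^\lambda-1-\lambda\le\lambda^2e^\lambda/2. \tag{2}$$

## 3 Descent with $k$ Constraints: Theoretical Analysis

With the single constraint $x$, the direction is good on average over the rows. Its payoffs may still have constant variance, which forces $\lambda\approx\delta$ in Lemma 4. We spend the remaining constraints on this variance.

The intuition is as follows. If the variance is $\sigma^2$, an average of $s\approx1/\sigma^2$ sampled rows fluctuates by about $\sigma^2$. If many such averages are all at most $v$, the mean must lie about $\sigma^2$ below $v$, and this pays for the variance. About $s\Lambda$ averages suffice to test scale $s$. Hence all dyadic scales up to about $k/\Lambda$ fit into the budget.

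**Definition 5.** An *$s$-batch* from $x\in\Delta$ is the empirical distribution of $s$ independent samples from $x$.

Given $x,y\in\Delta$ and a number $w$, let $U=e_i^\top Ry-w$ with $i$ drawn from $x$. Let $Z_s$ be the sum of $s$ independent copies of $U$.

**Lemma 6.** *Let $z_1,\dots,z_m$ be independent $s$-batches from $x$, and let $\varepsilon>0$. With probability at least $1-2n\exp(-m\varepsilon^2/(10s))$, we have $\mathbb E(Z_s)_+\le\varepsilon$ for every pair $(y,w)$ such that*
$$\max_jz_j^\top Ry\le w\qquad\text{and}\qquad s\,|x^\top Ry-w|\le1.$$

Proofs omitted from this section appear in Appendix A.

### 3.1 The Main Algorithm

For a parameter $\lambda>0$, set
$$L=\max\{1,\lambda\},\qquad\varepsilon=10^{-5}e^{-7L},\qquad K=\lceil50\Lambda/\varepsilon^2\rceil. \tag{3}$$
We count $1$ as a power of two.

> **Algorithm 1: Descent with $k$ constraints.**
>
> INPUT: A game $R$, integers $k,T$ and a parameter $\lambda>0$.
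>
> OUTPUT: A strategy of the column player.
>
> 1. Set $y=e_1$.
> 2. For $t=1,\dots,T$:
>    - Set $x_i\propto\exp(\lambda(t-1)e_i^\top Ry)$.
>    - Set $y'=\text{BatchDirection}(x,k,\lambda)$.
>    - Set $y=(1-\frac1t)y+\frac1ty'$.
> 3. Return $y$.

> **Algorithm 2: BatchDirection$(x,k,\lambda)$.**
>
> INPUT: A row strategy $x$ and parameters $k,\lambda$.
>
> OUTPUT: A direction $y'$.
>
> 1. Let $S$ be the largest power of two with $1+K(S-1)\le k$.
> 2. For each power of two $s<S$, draw $Ks$ independent $s$-batches from $x$.
> 3. Call an admissible solver on (1), with $x$ and all the batches as constraints, and return its output.

The program has $1+K(S-1)\le k$ constraints. The algorithm does not need to know $v$.

**Remark 7.** For $k=1$ there are no batches, and with an exact solver we recover multiplicative weights against a best response. As in that method, progress is measured by the potential of Lemma 4. The error need not fall in every iteration.

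### 3.2 Proof of Correctness and Rate of Convergence

**Theorem 8.** *For every $k$ and $\delta$, there are $\lambda>0$ and $T=O(T^*)$ such that Algorithm 1 returns $y$ with $\mathbb E\operatorname{err}(y)\le\delta$, in every game and with every admissible solver.*

Running it for both players with accuracy $\delta/4$ gives $V\le\delta$ with probability at least $1/2$. Since $V$ can be evaluated, a failed run can be repeated.

The key step is a fact about random walks: a walk with a small positive part at dyadic times has increments with a small exponential moment.

**Lemma 9.** *Let $L,\varepsilon$ be as in (3), and let $S$ be a power of two. Let $U$ take values in $[-w,1-w]$ for some $w\in[0,1]$, with $\mathbb EU\le0$. Suppose that $\mathbb E(Z_s)_+\le\varepsilon$ for every power of two $s<S$ with $s|\mathbb EU|\le1$. Then $\ln\mathbb Ee^{\lambda U}\le\varphi(\lambda)/S$.*

*Proof.* Let $\sigma^2=\operatorname{Var}U$. If $\sigma^2\le1/S$, the claim follows from (2). Otherwise $S\ge2$ and $\mathbb EZ_{S/2}^2>1/2$. We show that in this case $\mathbb Ee^{LU}\le1$. Since $\lambda\le L$, Jensen's inequality then gives $\mathbb Ee^{\lambda U}\le1$.

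Let $s<S$ be the smallest power of two with $\mathbb EZ_s^2\ge e^{-2L}/4$, and put $Z=Z_s$. As $\mathbb EZ_{2r}^2\le4\mathbb EZ_r^2$ for all $r$, either $s=1$ or $\mathbb EZ^2\le e^{-2L}$. In both cases
$$\mathbb EZ^2\le1\qquad\text{and}\qquad\mathbb Ee^{2LZ}\le e^{2L}.$$
For $s=1$ this holds because $|U|\le1$. For $s>1$, (2) gives $\ln\mathbb Ee^{2LZ}\le s\sigma^2e^{2L}\le1$. In particular $s|\mathbb EU|=|\mathbb EZ|\le1$, so $\mathbb EZ_+\le\varepsilon$.

Let $W=e^{LZ}-1$. We first bound its positive part. We have $W_+\le e^{LZ}\min\{1,LZ_+\}\le e^{LZ}\sqrt{LZ_+}$. By Cauchy–Schwarz and $L\le e^L$,
$$\mathbb EW_+\le e^L\sqrt{L\varepsilon}\le e^{-2L}/316.$$

Next we bound $\mathbb E|W|$ from below. Since $s\sigma^2\le1$, we have $\mathbb E(Z-\mathbb EZ)^4\le s\sigma^2+3s^2\sigma^4\le4s\sigma^2$. Therefore
$$\mathbb EZ^4\le8\big(4s\sigma^2+(\mathbb EZ)^4\big)\le32\,\mathbb EZ^2,\qquad\mathbb E|Z|^3\le\sqrt{\mathbb EZ^2\,\mathbb EZ^4}\le6\,\mathbb EZ^2.$$
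As $L\ge1$, we have $|W|\ge|Z|/(1+|Z|)$. By Cauchy–Schwarz again,
$$\mathbb E|W|\ge\frac{(\mathbb EZ^2)^2}{\mathbb E[|Z|^3(1+|Z|)]}\ge\frac{\mathbb EZ^2}{38}\ge\frac{e^{-2L}}{152}.$$
Thus $\mathbb EW=2\mathbb EW_+-\mathbb E|W|\le0$, that is, $(\mathbb Ee^{LU})^s\le1$. ∎

**Corollary 10.** *Let $S\le n$ be a power of two, and draw $Ks$ independent $s$-batches from $x$ for each power of two $s<S$. Let $y'\in\Delta$ and $w\in[0,1]$ depend arbitrarily on the draws, subject to $z^\top Ry'\le w$ for $z=x$ and for every batch $z$. Then*
$$\mathbb E\,\psi(x,y')\le\lambda\,\mathbb E(w-v)+\lambda^2e^\lambda/S.$$

*Proof.* Define $U$ from $(x,y',w)$. For each outcome of the draws, $\psi(x,y')=\lambda(w-v)+\ln\mathbb E_{i\sim x}e^{\lambda U}$. By (3), the event of Lemma 6 fails at a given scale with probability at most $2n^{-4}$. It therefore holds at all scales except with probability $2n^{-3}\le1/S$. When it does, Lemma 9 bounds the last term by $\varphi(\lambda)/S$. Otherwise (2) bounds it by $\varphi(\lambda)$. Its expectation is thus at most $2\varphi(\lambda)/S\le\lambda^2e^\lambda/S$. ∎

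**Proof of Theorem 8.** By (3), $K\le C_0e^{14\lambda}\Lambda$ for an absolute constant $C_0\ge1$. The number $S$ in Algorithm 2 satisfies $S\le k\le n$, and its maximality gives
$$S\ge\max\Big\{1,\frac k{2K}\Big\}\ge\frac{\kappa e^{-14\lambda}}{2C_0}.$$
Apply Corollary 10 with $w=v$ in each iteration, conditionally on the past. By Lemma 4 and $\lambda e^{15\lambda}\le e^{16\lambda}-1$,
$$\mathbb E\operatorname{err}(y)\le\frac\Lambda{\lambda T}+\frac{\lambda e^\lambda}S\le\frac\Lambda{\lambda T}+\frac{2C_0(e^{16\lambda}-1)}\kappa.$$
Choose $\lambda=\frac1{16}\ln(1+\frac{\delta\kappa}{4C_0})$ and $T=\lceil2\Lambda/(\lambda\delta)\rceil$. Both terms are then at most $\delta/2$. By concavity, $\lambda\ge\ln(1+\delta\kappa)/(64C_0)$. Since $T^*\ge1/2$, it follows that $T=O(T^*)$. ∎

### 3.3 A Variant with Pure Rows

To obtain a pure method, we replace Algorithm 2 by the following rule.

> **Algorithm 3: SampleDirection$(x,k)$.**
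>
> INPUT: A row strategy $x$ and an integer $k$.
>
> OUTPUT: A direction $y'$.
>
> 1. Draw $k$ rows independently from $x$.
> 2. Call an admissible solver on (1), with these rows as constraints, and return its output.

A direction that satisfies the sampled rows also satisfies their averages. The only constraint we lose is $x$ itself, and this loss creates a bias.

**Theorem 11.** *For suitable $\lambda$, Algorithm 1 with SampleDirection achieves $\mathbb E\operatorname{err}(y)\le\delta$ after*

*(a) $O(\Lambda/(\eta^2\delta))$ iterations, if $k\ge(1+\eta)\ln(n+1)/(2\delta^2)$ with $\eta\in(0,1]$;*

*(b) $O(\Lambda/(\delta\ln\kappa))$ iterations, if $k\ge360^2\Lambda/\delta^2$.*

*Proof.* We prove (a) here and (b) in Appendix A.2. Take $\lambda\le1$, so that $K=O(\Lambda)$. Let $S$ be the largest power of two with $K(S^2-1)\le k$. Then $S\le n$ and $1/S\le2\sqrt{K/k}=O(\delta)$. The batches of Corollary 10 use $K(S^2-1)/3\le k$ samples in total, so we can form them from disjoint groups of the sampled rows. The corollary then applies with $w=\max\{v,x^\top Ry'\}$.

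Let $\hat x$ be the empirical distribution of all $k$ samples. Since $\hat x^\top Ry'\le v$,
$$w-v\le\max\{0,\ \max_j(x-\hat x)^\top Re_j\}.$$
By Hoeffding's lemma, each of these $n+1$ variables $X$ satisfies $\mathbb Ee^{\theta X}\le e^{\theta^2/(8k)}$ for all $\theta$. Hence
$$\mathbb E(w-v)\le\sqrt{\ln(n+1)/(2k)}\le(1-\eta/4)\delta.$$
Lemma 4 now gives $\mathbb E\operatorname{err}(y)\le(1-\eta/4)\delta+O(\lambda\delta)+\Lambda/(\lambda T)$. Take $\lambda$ to be a small constant times $\eta$, and $T=\lceil8\Lambda/(\lambda\eta\delta)\rceil$. ∎

## 4 Lower Bounds

In this section $n$ is sufficiently large and $k\le n^{1/5}$. Each bound holds for every sequence of constraints and step sizes, so it covers randomized methods. Games with fewer than $n$ rows or columns are padded with duplicates.

### 4.1 Pure Rows

The bias in Theorem 11(a) cannot be avoided. We construct a game in which one column is optimal, yet every restricted game prefers other columns.

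**Theorem 12.** *There is a game in which every strategy reachable by a pure $k$-constraint method with an exact solver has error at least $1/(5\sqrt\kappa)$. The bound can be replaced by $1/2-o(1)$ if $k\le\Lambda$, and by $(1-o(1))\sqrt{\Lambda/(2k)}$ if $k/\Lambda\to\infty$ and $k=n^{o(1)}$.*

*Proof.* Increasing $k$ only helps the method, so assume $k\ge\lfloor\Lambda\rfloor$. For an integer $0\le a\le k/2$, put $\theta=\frac12-\frac ak$ and $q=\binom ka2^{-k}$. Suppose that
$$(n-1)q\ge8k^3\Lambda. \tag{4}$$
Fill the first $n-1$ columns with independent fair bits, and set every entry of the last column to $(a+1)/k$. Then $v\le(a+1)/k$.

Fix a set $I$ of $k$ rows and a row $i\in I$. Let $J_I$ be the set of columns $j<n$ with exactly $a$ ones in $I$. The variables $\xi_j=\mathbf 1[j\in J_I]\,(R_{ij}-\frac{a+1}k)$ are independent, with $|\xi_j|\le1$, $\mathbb E\xi_j=-q/k$ and $\mathbb E\xi_j^2\le q$. Hence $\mathbb Ee^{\xi_j/(2k)}\le e^{-q/(4k^2)}$, and (4) gives $\Pr[\sum_j\xi_j\ge0]\le n^{-2k}$. There are at most $n^k$ pairs $(I,i)$. Also, a given random column has average below $\frac12-\sqrt{\Lambda/n}$ with probability at most $n^{-2}$. We can therefore fix a matrix for which none of these events occurs.

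For each $I$, the set $J_I$ is then nonempty, and the uniform strategy on it pays less than $(a+1)/k$ against every row of $I$. As the last column is constant, no optimal solution of a program with at most $k$ pure rows puts weight on it. Every reachable $y$ therefore avoids that column. Playing the uniform row strategy against $y$ shows that
$$\operatorname{err}(y)\ge\theta-1/k-\sqrt{\Lambda/n}.$$

It remains to choose $a$. For $k=\lfloor\Lambda\rfloor$, the choice $a=0$ satisfies (4). In general, the entropy bound for binomial coefficients gives $q\ge\exp(-k(2\theta^2+4\theta^4))/(k+1)$. For $k\le n^{1/5}$, condition (4) thus holds whenever $\theta\le\sqrt{\Lambda/(18k)}$. For $k/\Lambda\to\infty$ and $k=n^{o(1)}$, it holds up to $\theta=(1-o(1))\sqrt{\Lambda/(2k)}$. Rounding $a$ costs at most $1/k$, and both $1/k$ and $\sqrt{\Lambda/n}$ are $o(\sqrt{\Lambda/k})$. ∎

Starting from the uniform strategy changes the bound by at most $1/n$. Theorems 11(a) and 12 together give the sharp threshold. Above it, Theorem 11(b) is optimal.

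**Theorem 13.** *Let $k\ge\Lambda$ and $\delta\le1/8$. There is a game in which every pure $k$-constraint method with an exact solver needs $\Omega(\Lambda/(\delta\ln(4\kappa)))$ iterations to reach error $\delta$.*

*Proof.* Let $p=1/(4\kappa)$ and $r=\lfloor\Lambda/(2\ln(4\kappa))\rfloor\ge1$. Let $A$ have independent Bernoulli$(p)$ entries in its first $n-1$ columns, and zeros in the last. Both $(1-p)^k$ and $p^r$ are at least $n^{-1/2}$. So, except with probability $(n^k+n^r)e^{-(n-1)/\sqrt n}<1$, the following two properties hold:

- any $k$ rows are all zero in some column $j<n$;
- any $r$ of the first $n-1$ columns are all one in some row.

Fix such an $A$, and put $R_{ij}=(A_{ij}+j\eta)/2$ with $\eta=\delta/(nk)$. The last column shows that $v\le\delta$.

For a nonempty set $I$ of at most $k$ rows, let $j<n$ be the first column of $A$ that vanishes on $I$. It pays $j\eta/2$ against every row of $I$. Against the uniform strategy on $I$, later columns pay more, and earlier ones pay at least $1/(2k)>j\eta/2$. Hence $e_j$ is the unique optimal direction.

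After $T$ iterations, $y$ is therefore supported on at most $T+1$ of the first $n-1$ columns. The second property, applied to the $r$ heaviest columns, gives $\operatorname{err}(y)\ge\frac12\min\{1,\frac r{T+1}\}-\delta$. Error at most $\delta$ thus requires $T+1\ge r/(4\delta)\ge2$. ∎

### 4.2 Mixed Rows

The next theorem, proved in Appendix B, shows that Theorem 8 is tight.

**Theorem 14.** *There is an absolute constant $c>0$ with the following property. For $n^{-1/20}\le\delta\le c$, there are a game and an admissible solver with which every $k$-constraint method needs $\Omega(T^*)$ iterations to reach error $\delta$.*

Solving (1) to optimality helps little when $k\le\Lambda/\delta$. In that range, the following bound is $\Omega(T^*/\ln(\Lambda/\delta))$. The idea is to make the column player solve many games at once, each of which requires a large support.

**Theorem 15.** *For $n^{-1/20}\le\delta\le1/20$, there is a game in which every $k$-constraint method with an extreme solver needs*
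$$\Omega\left(\frac\Lambda{\delta^2}\min\Big\{1,\frac\Lambda{k\ln(\Lambda/\delta)}\Big\}\right)$$
*iterations to reach error $\delta$.*

*Proof.* Let $b$ be the largest power of two with $48b\delta^2<1$. Put $M=\lfloor\Lambda/2\rfloor$, $N=Mb$ and $d=\lfloor\Lambda/\ln N\rfloor\ge1$. Let $\mathcal F$ be a 4-wise independent family of $b^4$ vectors in $\{\pm1\}^b$, obtained from the polynomials of degree at most three over the field with $b$ elements. Define
$$H=\{(\sigma_1f,\dots,\sigma_Mf): f\in\mathcal F,\ \sigma\in\{\pm1\}^M\}\subseteq\{\pm1\}^N.$$
Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$ for any bounded nonzero $X$. So, for $a\in\mathbb R^N$ with blocks $a^1,\dots,a^M$,
$$\max_{h\in H}\langle h,a\rangle\ge\sum_m\mathbb E_f|\langle f,a^m\rangle|\ge\sum_m\frac{\|a^m\|_2}{\sqrt3}\ge\frac{\|a\|_1}{\sqrt{3b}}. \tag{5}$$

The columns of the game are the tuples $(j_1,\dots,j_d)\in[N]^d$, and the rows are the pairs $(\ell,h)\in[d]\times H$. There are at most $n$ of each. With $u$ the uniform distribution on $[N]$, the payoff is $\frac12+\frac14\langle h,e_{j_\ell}-u\rangle\in[0,1]$.

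The payoff vector $Ry$ is an affine function of the marginals $\mu=(\mu_1,\dots,\mu_d)$ of $y$, and every tuple of marginals can occur. By (5), this function is injective, the value is $1/2$, and
$$\operatorname{err}(y)\ge\max_\ell\frac{\|\mu_\ell-u\|_1}{4\sqrt{3b}}.$$
If some marginal has support at most $N/2$, its distance from $u$ is at least $1$, and the error exceeds $\delta$. In particular, at least one iteration is needed.

The marginals of an extreme solution form a vertex of a polytope defined by $\mu\ge0$, $d$ equations and at most $k$ further inequalities. They therefore have at most $d+k$ nonzero coordinates in total. Reaching error $\delta$ thus requires $(T+1)(d+k)>dN/2$. The claim follows from $N=\Theta(\Lambda/\delta^2)$ and $d=\Theta(\Lambda/\ln(\Lambda/\delta))$. ∎

## 5 Conclusions

We have determined the tradeoff between the size and the number of direction-finding programs. Pure rows require about $\ln n/(2\delta^2)$ constraints. Averaged rows converge with any number of constraints, and $O(\ln n/\delta)$ of them already give $O(\ln n/\delta)$ iterations.

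For exact solvers with mixed rows, two questions remain open: whether the factor $\ln(\Lambda/\delta)$ in Theorem 15 can be gained, and whether $T^*$ can be beaten substantially when $k\gg\Lambda/\delta$. It would also be useful to test averaged constraints, with practical constants, inside the Fixed Support Variant.

## A Missing Proofs from Section 3

### A.1 Proof of Lemma 6

We use the contraction inequality [Ledoux and Talagrand, 1991, proof of Theorem 4.12]. Let $\sigma_j$ be independent uniform signs, $\mathcal T\subseteq\mathbb R^m$ a bounded set, $G$ a convex increasing function, and $\phi$ a 1-Lipschitz function with $\phi(0)=0$. Then
$$\mathbb E\,G\Big(\sup_{t\in\mathcal T}\sum_j\sigma_j\phi(t_j)\Big)\le\mathbb E\,G\Big(\sup_{t\in\mathcal T}\sum_j\sigma_jt_j\Big).$$

Let $X_j=sR^\top(z_j-x)$. By Hoeffding's lemma, each coordinate satisfies $\mathbb Ee^{\theta X_j(c)}\le e^{\theta^2s/8}$ for all real $\theta$. Define
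$$D=\sup_{y\in\Delta,\ |b|\le1}\ \sum_{j=1}^m\Big(\mathbb E(X_j^\top y-b)_+-(X_j^\top y-b)_+\Big).$$
For $\theta>0$, symmetrization followed by contraction gives
$$\mathbb Ee^{\theta D}\le\mathbb E\exp\Big(2\theta\sup_{y,b}\sum_j\sigma_j(X_j^\top y-b)\Big).$$
The supremum is attained at one of the $2n$ points $(e_c,\pm1)$. Summing over them,
$$\mathbb Ee^{\theta D}\le2n\big(e^{\theta^2s/2}\cosh2\theta\big)^m\le2n\,e^{5m\theta^2s/2}.$$
Taking $\theta=\varepsilon/(5s)$ yields $\Pr[D>m\varepsilon]\le2n\exp(-m\varepsilon^2/(10s))$.

Now let $(y,w)$ be as in the lemma, and set $b=s(w-x^\top Ry)\in[-1,1]$. Then $X_j^\top y-b=s(z_j^\top Ry-w)\le0$ for all $j$. For a fresh batch, the same expression is distributed as $Z_s$. Hence $m\,\mathbb E(Z_s)_+\le D$. ∎

### A.2 Proof of Theorem 11(b)

Let $\beta=\sqrt{\Lambda/k}\le\delta/360$ and $\lambda=\frac12\ln(1/\beta)\ge1$. Fix an iteration, and let $U=e_i^\top Ry'-v$ with $i$ drawn from $x$. By Lemma 6 with $s=1$ and $m=k$, we have $\mathbb EU_+\le7\beta$ except with probability $n^{-2}$.

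We bound the tail of $U$ by the argument of Schapire et al. [1998]. Let $N=\lceil8\lambda^3\rceil\le9\lambda^3$. For $J\in[n]^N$, let
$$A_J=\Big\{i:\frac1N\sum_{\ell=1}^NR_{iJ_\ell}>v+\frac1{2\lambda}\Big\}.$$
Let $\hat x$ be the empirical distribution of the sample. The Chernoff bound gives $\Pr[\hat x(A_J)\le x(A_J)/2]\le e^{-kx(A_J)/8}$. By a union bound, except with probability $n^{-N}\le n^{-2}$,
$$x(A_J)\le2\hat x(A_J)+16N\beta^2\qquad\text{for all }J. \tag{6}$$

Draw the entries of $J$ independently from $y'$. By Hoeffding's inequality, a sampled row belongs to $A_J$ with probability at most $e^{-N/(2\lambda^2)}\le\beta^2$. Likewise, a row with $U>1/\lambda$ belongs to $A_J$ with probability at least $1/2$. Averaging (6) over $J$ gives
$$\Pr[U>1/\lambda]\le4\beta^2+32N\beta^2\le292\lambda^3\beta^2.$$
We have $e^t\le1+2t_+$ for $t\le1$. Also $e^\lambda\beta=e^{-\lambda}$ and $\lambda^2e^{-\lambda}\le0.55$. Therefore
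$$\mathbb Ee^{\lambda U}\le1+14\lambda\beta+292\lambda^3e^\lambda\beta^2\le1+175\lambda\beta.$$

The exceptional events have total probability at most $2n^{-2}\le\beta$, and $\psi\le\lambda$ always holds. So $\mathbb E\psi(x,y')\le180\lambda\beta\le\lambda\delta/2$. By Lemma 4, $T=\lceil2\Lambda/(\lambda\delta)\rceil$ iterations suffice, and $\lambda=\frac14\ln\kappa$. ∎

## B Missing Proofs from Section 4

We prove Theorem 14. We may assume $k\ge\Lambda$, since raising $k$ to $\lceil\Lambda\rceil$ changes $T^*$ by a constant factor. Put $D=4k$.

### B.1 Directions with Large Coordinates

**Lemma 16.** *There are an absolute constant $c_0\in(0,1)$ and a set $W=-W\subseteq\{\pm1\}^D$ with $|W|\le\sqrt n$ such that the following holds. Every subspace of $\mathbb R^D$ of codimension at most $k$ contains a point of $\operatorname{conv}W$ with at least $c_0\Lambda$ coordinates of absolute value at least $c_0$.*

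We call a vector with this many large coordinates *spiky*.

*Proof.* We use a theorem of Giannopoulos and Hartzoulaki [2002] and Litvak et al. [2005]. For large $D$ and $N\ge D^2$, there are $N$ vectors in $\{\pm1\}^D$ whose symmetric convex hull contains every $u$ with $\|u\|_\infty\le c_1$ and $\|u\|_2\le c_1\sqrt{\ln(N/D)}$. Here $c_1>0$ is absolute, and the statement is trivial for $N\ge2^D$. Take $N=\lfloor\sqrt n/2\rfloor$, so that $\ln(N/D)\ge\Lambda/4$. Let $W$ consist of these vectors and their negatives.

Let $\Pi$ be the orthogonal projection onto the given subspace. Since $\sum_i(1-\Pi_{ii})\le k$, there is a set $I$ of $d=\lfloor\Lambda\rfloor$ coordinates with $\Pi_{ii}\ge1/2$. Let $g$ be a standard Gaussian vector supported on $I$, and put $u=\Pi g$. We need three estimates.

1. Each $u_i$ has variance at most $1$, and the variances sum to at most $d$. Šidák's inequality [1967] states that $\Pr[\|u\|_\infty\le a]\ge\prod_i\Pr[|u_i|\le a]$ for centered Gaussian vectors. With Chebyshev's inequality, it gives $\Pr[\|u\|_\infty\le10]\ge e^{-d/50}$.
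2. The chi-square tail bound gives $\Pr[\|g\|_2^2>4d]\le e^{-0.8d}$.
3. The principal submatrix of $\Pi$ on $I$ has eigenvalues $\nu_j\in[0,1]$ with sum at least $d/2$. So $\mathbb Ee^{-\langle g,u\rangle/2}=\prod_j(1+\nu_j)^{-1/2}\le2^{-d/4}$, and $\Pr[\langle g,u\rangle<d/8]\le e^{-d/10}$.

For large $d$, some $g$ therefore satisfies $\|u\|_\infty\le10$, $\|u\|_2\le\|g\|_2\le2\sqrt d$ and $\langle g,u\rangle\ge d/8$. By Cauchy–Schwarz, $\sum_{i\in I}u_i^2\ge d/256$. Coordinates below $1/32$ in absolute value contribute at most $d/1024$ to this sum, and each other coordinate contributes at most $100$. Hence $\Omega(d)$ coordinates have absolute value at least $1/32$. The vector $c_1u/10$ lies in $\operatorname{conv}W$ and proves the lemma. ∎

### B.2 Proof of Theorem 14

Let $m=\lceil c_0\Lambda\rceil$ and $p=m/D=\Theta(1/\kappa)$. Assume $\delta\le c_0/8$, and set
$$\delta'=\frac{8\delta}{c_0},\qquad M=\Big\lfloor\max\Big\{\frac1{\delta'},\frac p{\delta'^2}\Big\}\Big\rfloor,\qquad B=\Big\lceil\frac1{pM}\Big\rceil,\qquad G=\Big\lfloor\frac\Lambda{2\ln(2B)}\Big\rfloor.$$
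Since $B\le D$, we have $G\ge1$. We show that $GM$ iterations are necessary.

**A random seminorm.** For $a=(a_1,\dots,a_M)\in(\mathbb R^D)^M$, let $\|a\|=\sum_\ell\|a_\ell\|_\infty$. A *seed* $\omega$ consists of independent uniform signs $\sigma_{b\ell}$ and indices $i_{b\ell}\in[D]$, for $b\in[B]$ and $\ell\in[M]$. Define
$$X_{\omega,b}(a)=\sum_\ell\sigma_{b\ell}\,a_\ell(i_{b\ell}),\qquad F_\omega(a)=\max_b|X_{\omega,b}(a)|\le\|a\|.$$
We claim that if $a_\ell=\alpha_\ell u_\ell$, with $\alpha_\ell\ge0$ and $u_\ell$ spiky, then
$$\mathbb EF_\omega(a)\ge4\delta\sum_\ell\alpha_\ell. \tag{7}$$

To see this, choose $m$ large coordinates of each $u_\ell$. Conditionally on the indices, the expectation is an even convex function of each coefficient $u_\ell(i_{b\ell})$. It thus does not increase if we replace the chosen coordinates by $c_0$ and all others by $0$. This gives
$$\mathbb EF_\omega(a)\ge c_0\,\mathbb E\max_b\Big|\sum_\ell\alpha_\ell\zeta_{b\ell}\Big|,$$
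where the $\zeta_{b\ell}$ are independent, equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise. The right side is convex and permutation-invariant in $\alpha$. So it is at least $c_0\mu\sum_\ell\alpha_\ell/M$, where $\mu=\mathbb E\max_b|\sum_\ell\zeta_{b\ell}|$.

Some $\zeta_{b\ell}$ is nonzero with probability at least $1-e^{-pMB}\ge1/2$, and a nonempty sum of random signs has expected absolute value at least $1$. Thus $\mu\ge1/2$. If $pM\ge1$, then $\sum_\ell\zeta_{1\ell}$ has second moment $pM$ and fourth moment at most $4(pM)^2$, so Hölder's inequality gives $\mu\ge\sqrt{pM}/2$. Altogether,
$$\frac\mu M\ge\frac12\max\Big\{\frac1M,\sqrt{\frac pM}\Big\}\ge\frac{\delta'}2,$$
which proves (7).

The unit ball of $\|\cdot\|$ has a $(\delta/3)$-net of size at most $(9/\delta)^{MD}$, and every $F_\omega$ is 1-Lipschitz. By Hoeffding's inequality, there is a list $\mathcal S$ of $O(MD\delta^{-2}\ln(1/\delta))$ seeds such that
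$$\frac1{|\mathcal S|}\sum_{\omega\in\mathcal S}F_\omega(a)\ge\mathbb EF_\omega(a)-\delta\|a\|\qquad\text{for all }a. \tag{8}$$
As $M=O(\delta^{-2})$, our assumptions on $k$ and $\delta$ give $|\mathcal S|=O(n^{2/5}\ln n)\le\sqrt n$.

**The game.** There are $GM$ *slots* $(g,\ell)\in[G]\times[M]$, each holding a vector in $\mathbb R^D$. A column places an element of $W$ in one slot and zero in all others. By averaging, a mixed strategy $y$ determines $a^1,\dots,a^G\in(\mathbb R^D)^M$ with $\sum_g\|a^g\|\le1$.

A row is a triple $(\omega,b,\tau)\in\mathcal S\times[B]^G\times\{\pm1\}^G$. Its payoff is
$$\frac12+\frac12\sum_g\tau_gX_{\omega,b_g}(a^g)\in[0,1].$$
There are at most $\sqrt n\,(2B)^G\le n$ rows and at most $GM\sqrt n\le n$ columns. The rows come in opposite pairs and $W=-W$. Hence $v=1/2$ and
$$\operatorname{err}(y)=\frac12\max_{\omega\in\mathcal S}\sum_gF_\omega(a^g).$$

**The solver.** The initial column places a sign vector, which is spiky, in one slot. In each iteration the solver takes a new slot, as long as one remains. On strategies confined to that slot, each submitted constraint has payoff $1/2$ plus a linear function of the vector in the slot. By Lemma 16, some spiky vector in $\operatorname{conv}W$ makes all these functions vanish. The solver returns the corresponding strategy, which is admissible. Once the slots run out, it answers exactly.

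After fewer than $GM$ iterations, every reachable $y$ therefore has $a^g_\ell=\alpha_{g\ell}u_{g\ell}$, with spiky vectors $u_{g\ell}$ and nonnegative weights summing to $1$. By (7) and (8),
$$\operatorname{err}(y)\ge\tfrac12(4\delta-\delta)>\delta.$$

**Counting the slots.** If $\delta'\le p$, then $M\ge p/(2\delta'^2)$ and $B\le2$, so $GM=\Omega(\Lambda/(\kappa\delta^2))$. Here $\delta\kappa=O(1)$, and this is $\Omega(T^*)$. If $\delta'>p$, then $M\ge1/(2\delta')$ and $B\le1+2\delta'/p$. Here $\delta\kappa=\Omega(1)$, so $\ln(2B)=O(\ln(1+\delta\kappa))$, and again $GM=\Omega(T^*)$. ∎
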